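# Continuous-Time Mean-Variance Portfolio Selection with Wealth-Dependent Cone Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous-time mean-variance portfolio selection with bankruptcy prohibition when the convex cone of permitted portfolios depends on discounted wealth, as it does when short selling requires a minimum balance. The feasible set need not be convex. We assume constant excess returns and volatilities, and a best available Sharpe ratio bounded away from zero. The dependence on wealth need only be measurable. Every target above the riskless one then has an efficient portfolio in the weak formulation, and the efficient wealth is unique in law. The portfolio is a feedback determined by a nonlinear filtration equation, which we solve in closed form when the reciprocal of the Sharpe ratio is affine in wealth. It is adapted to prices if the best direction in the cone has finitely many jumps and is otherwise constant, or is Hölder continuous with exponent 1/2. For every smaller exponent we exhibit a two-stock market in which portfolios adapted to prices approach the efficient frontier but attain none of its risky points.

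*Keywords:* mean-variance portfolio selection, bankruptcy prohibition, wealth-dependent cone constraints, efficient frontier, HJB equation

## 1 Introduction

The mean-variance model of Markowitz [17] has been studied in continuous time under many trading restrictions. Li, Zhou and Lim [16] excluded short sales. Hu and Zhou [8] and Czichowsky and Schweizer [5] treated cone constraints with random coefficients and with semimartingale prices. Bielecki, Jin, Pliska and Zhou [4] prohibited bankruptcy. Li and Xu [15] imposed a cone and bankruptcy prohibition together. For deterministic coefficients, they removed the cone by projecting the market price of risk onto it. The projection does not depend on wealth, so the problem reduces to that of [4].

In that model a rich and a poor investor face the same cone. In practice, short selling requires a minimum balance, some funds admit only wealthy investors, and other opportunities are closed to large ones. We ask what remains of the reduction of [15] when the cone is a function of current wealth.

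Earlier treatments of constraints do not cover this case. The cones in [5] may be random, but the investor cannot influence them. The duality method of Labbé and Heunis [12] needs a convex feasible set. Zariphopoulou [22] bounds the stock holding by a concave function of wealth, which preserves convexity. Ji [9] allows nonlinear wealth equations under smoothness or convexity assumptions. Here the average of two feasible portfolios can be infeasible, and the HJB equation can have a discontinuous coefficient. To our knowledge this problem has not been solved before.

We assume constant excess returns and volatilities. The cone depends measurably on discounted wealth $x$, and its best Sharpe ratio $\kappa(x)$ is bounded away from zero. We obtain the following results.

- The frontier is that of one unconstrained stock with Sharpe ratio $\kappa(x)$. Every target above the riskless one has an efficient feedback in the weak formulation, with wealth unique in law. Before maturity, its expected gain is continuous in wealth even where the cone jumps (Theorems 1 and 2).
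- The efficient portfolio is adapted to prices when the best direction in the cone has finite 2-variation in $x$ on bounded intervals (Theorem 3).
- If $1/\kappa$ is affine, the solution is given by Gaussian integrals (Theorem 4). The constant case is the formula of [4, 15].
- For each Hölder exponent below $1/2$, a single linear constraint with that regularity can make randomization necessary at every risky target (Theorem 5).

Several tools come from other subjects. Our dual equation also describes rank-based diffusions (Jourdain and Reygner [10]), and its solvable case is the equation of Fokas and Yortsos [7]. The efficient wealth equation resembles the perturbed Tanaka equation of Prokaj [18]; see also [3, 6]. Theorem 3 adapts the local time method of Le Gall [14], which was applied to that equation in [3]. Theorem 5 uses the mechanism of Barlow's counterexample [2] and Tsirelson's device of perturbing the noise [21].

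Section 2 formulates the problem. Section 3 solves an equivalent problem, and Section 4 derives the efficient portfolios. Section 5 treats special models, Section 6 gives the example of non-attainment, and Section 7 concludes.

## 2 Problem Formulation and Preliminaries

### 2.1 Notation

A prime on a vector or matrix denotes transposition, and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive constants that may change between lines. Filtrations satisfy the usual conditions. We use the Itô–Tanaka and occupation time formulas [19, Chapter VI] freely.

### 2.2 Problem Formulation

The market has a bond with a bounded deterministic interest rate, and $m$ stocks driven by an $m$-dimensional Brownian motion $W$ on $[0,T]$. The excess return vector $B$ and the invertible volatility matrix $\sigma$ are constant. Put $\theta=\sigma^{-1}B$. All amounts are discounted by the bond, so a portfolio $\pi$ generates the wealth
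$$dX(t)=\pi(t)'B\,dt+\pi(t)'\sigma\,dW(t),\qquad X(0)=x_0>0.\tag{1}$$

For each $x\ge0$ we are given a closed convex cone $\mathcal C(x)\subset\mathbb R^m$, and the graph of $\mathcal C$ is Borel. Set $\mathcal C(x)=\mathcal C(0)$ for $x<0$. Following [15], define
$$\bar\pi(x)=\operatorname*{argmin}_{\pi\in\mathcal C(x)}\|\sigma'\pi-\theta\|,\qquad \hat\theta=\sigma'\bar\pi,\qquad \kappa=\|\hat\theta\|,\qquad a=\kappa^2 .$$

**Assumption 1.** The function $\bar\pi$ is Borel, and $a(x)\ge\underline a>0$ for all $x$.

This assumption holds throughout. Clearly $a\le\bar a:=\|\theta\|^2$. Put $\eta=\hat\theta/a$. Since $\hat\theta(x)$ is the projection of $\theta$ onto a convex cone,
$$(\hat\theta(x)-\theta)'p\ge0\quad\text{for }p\in\sigma'\mathcal C(x),\qquad \theta'\eta=1,\qquad \|\eta\|^2=1/a.\tag{2}$$
Every Borel function $a$ with values in $[\underline a,\bar a]$ arises in this way: take $m=2$ and let the cones be rays.

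**Definition 1.** An *admissible pair* $(X,\pi)$ is defined on some filtered probability space carrying a Brownian motion $W$. It satisfies (1), with $\pi$ progressively measurable and
$$\mathbf E\int_0^T\|\pi\|^2dt<\infty,\qquad X\ge0,\qquad \pi(t)\in\mathcal C(X(t))\ \text{ a.e.}$$
The pair is *price-based* if it is adapted to the augmented filtration of $W$, which is also that of the prices.

For a target $d>x_0$, the problem is
$$V(d)=\inf\{\operatorname{Var}X(T):\ (X,\pi)\text{ admissible},\ \mathbf EX(T)=d\}.\tag{3}$$
A minimizer is called *efficient*. We write $V^{S}(d)\ge V(d)$ for the infimum over price-based pairs.

Let $\mathbf Q$ be the equivalent measure under which $\widetilde W(t)=W(t)+\theta t$ is a Brownian motion.

**Lemma 1.** *An admissible wealth process is a $\mathbf Q$-martingale. In particular, it is absorbed at $0$.*

*Proof.* It is a nonnegative $\mathbf Q$-local martingale. Both $\sup_tX(t)$ and $d\mathbf Q/d\mathbf P$ belong to $L^2(\mathbf P)$, so the supremum is $\mathbf Q$-integrable. ∎

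## 3 An Equivalent Stochastic Problem

Fix $\mu>0$ and consider the minimization of $\mathbf E(\mu-X(T))^2$ over admissible pairs. On $\mathfrak S=[0,T)\times(0,\mu)$, relation (2) reduces its HJB equation to
$$v_t-\frac{a(x)}2\frac{v_x^2}{v_{xx}}=0,\qquad v(t,0)=\mu^2,\quad v(t,\mu)=0,\quad v(T,x)=(\mu-x)^2.\tag{4}$$
Since $a$ is only measurable, we specify the meaning of (4).

**Definition 2.** A *regular solution* of (4) is a pair $(v,F)$ with the following properties.

1. $F$ is bounded and continuous on $[0,T)\times\mathbb R$, positive on $\mathfrak S$, and zero elsewhere.
2. $v\in C([0,T]\times[0,\mu])\cap C^1(\mathfrak S)$ takes the boundary values in (4), and $v_x<0$ on $\mathfrak S$.
3. For each $t<T$, the function $v_x(t,\cdot)$ is locally absolutely continuous, and
$$v_t=-\tfrac12Fv_x,\qquad v_{xx}=-\frac{a\,v_x}{F}\quad\text{for a.e. }x.\tag{5}$$

Put $\Phi(x)=\int_0^xa$. Let $\xi(\tau,z)$ be the wealth at which $-v_x/2=e^z$ when time $\tau$ remains. Formally, (4) becomes the filtration equation
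$$\xi_\tau=\tfrac12\big(\Phi(\xi)_{zz}+\Phi(\xi)_z\big),\qquad \xi(0,z)=(\mu-e^z)^+,\tag{6}$$
and $F$ is its flux:
$$F(T-\tau,\xi(\tau,z))=f(\tau,z):=-\partial_z\Phi(\xi(\tau,z)).\tag{7}$$

The construction rests on the fact that the flux solves an equation in divergence form. We use the following results of Aronson [1]; see also [13, Chapter III].

**(A)** Let $A(\tau,z)\in[\underline a,\bar a]$ be measurable. Let $f$ be a bounded weak solution of
$$f_\tau=\tfrac12\big(A(f_z+f)\big)_z$$
that is continuous on $[0,T]\times\mathbb R$. Then $f$ is the integral of $f(0,\cdot)$ against a fundamental solution. The latter lies between constant multiples of Gaussian kernels with variances $c\tau$ and $C\tau$. On compact subsets of $(0,T]\times\mathbb R$, a Hölder norm of $f$ and the $L^2$ norm of $f_z$ are at most $C\sup|f|$. The constants depend only on $\underline a,\bar a,T$ and the compact set.

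Write $a_n\rightharpoonup a$ if all these functions take values in $[\underline a,\bar a]$ and $\int_0^xa_n\to\int_0^xa$ for every $x$.

**Lemma 2.** *Equation (4) has a regular solution given by (6)–(7). It satisfies $F\le C\mu$, and $F_x$ is square integrable on compact subsets of $\mathfrak S$. These solutions have two further properties.*

*(a) For fixed $x_0$, we have $-v_x(0,x_0)/\mu\to\infty$ as $\mu\to\infty$.*

*(b) Suppose $a_n\rightharpoonup a$ and $\mu_n\to\mu>0$. A subsequence of the corresponding $F_n$ converges locally uniformly on $[0,T)\times\mathbb R$ to the second component of a regular solution for $(a,\mu)$.*

*Proof.* **Step 1: the dual equation.** Mollify $a$ and the initial value in (6) at scale $1/n$, obtaining coefficients $a_n$ and $\Phi_n$. By [13, Theorem V.8.1] and the maximum principle, the smoothed problem has a classical solution $\xi_n\in[0,\mu]$. Its first two $z$-derivatives are bounded and continuous. With $f_n=-\partial_z\Phi_n(\xi_n)$,
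$$\partial_\tau\xi_n=-\tfrac12(\partial_zf_n+f_n).\tag{8}$$
Multiplying by $A=a_n(\xi_n)$ and differentiating in $z$ shows that (A) applies to $f_n$.

The initial value of $f_n$ lies between $ce^z1_{\{z\le\log\mu-1\}}$ and $Ce^z1_{\{z\le\log\mu+1\}}$. The Gaussian bounds therefore give
$$\mu\,\ell(\tau,z-\log\mu)\le f_n(\tau,z)\le C\mu\min\{e^z/\mu,\ \mu^2e^{-2z}\}.\tag{9}$$
Here $\ell$ is continuous and positive on $(0,T]\times\mathbb R$. Both $\ell$ and $C$ depend only on $\underline a,\bar a,T$.

In particular, $\xi_n$ is $C\mu$-Lipschitz in $z$. Testing (8) against a mollifier of width $|\tau_1-\tau_2|^{1/2}$ gives
$$|\xi_n(\tau_1,z)-\xi_n(\tau_2,z)|\le C\mu|\tau_1-\tau_2|^{1/2}.$$
Along a subsequence, $\xi_n\to\xi$ locally uniformly on $[0,T]\times\mathbb R$, and $f_n\to f$ locally uniformly on $(0,T]\times\mathbb R$. The limits inherit all these estimates and those of (A). They satisfy $f=-\partial_z\Phi(\xi)$, and (8) holds in distributions.

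Test (8) against a fixed mollifier translated to $\pm\infty$. By (9), the limits $\xi(\tau,\pm\infty)$ do not depend on $\tau$. Hence, for $\tau>0$, the map $\xi(\tau,\cdot)$ is a decreasing homeomorphism from $\mathbb R$ onto $(0,\mu)$.

Let $\zeta(\tau,\cdot)$ be its inverse. It is jointly continuous and locally Lipschitz in $x$. Define $F$ by (7) on $\mathfrak S$ and by zero elsewhere. The bounds (9) give property 1 of Definition 2 and $F\le C\mu$. Moreover, $\zeta_x(T-t,x)=-a(x)/F(t,x)$ for a.e. $x$. The chain rule then gives the local square integrability of $F_x$.

**Step 2: the value function.** For $y\ge0$ and $0\le x\le\mu$, set
$$w(\tau,y)=\int_y^\infty\xi(\tau,\log s)\,ds,\qquad u(t,x)=\inf_{y\ge0}\{w(T-t,y)+xy\},\qquad v=\mu^2-2u.$$
The integral converges by (9). Equation (8) reads $(\xi e^z)_\tau=-\frac12(fe^z)_z$, so
$$w_\tau(\tau,y)=\tfrac12\,y\,f(\tau,\log y).$$
This derivative is bounded and tends to zero uniformly as $y\downarrow0$. Since $w(0,y)=\frac12((\mu-y)^+)^2$, we obtain
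$$u(t,0)=0,\qquad u(t,\mu)=w(T-t,0)=\mu^2/2,\qquad u(T,x)=\mu x-x^2/2.$$

The function $u$ is uniformly Lipschitz in $t$. It is concave and upper semicontinuous in $x$. Hence it is continuous on the closed rectangle. On $\mathfrak S$ the unique minimizer is $y=e^{\zeta(T-t,x)}$, and the envelope theorem gives
$$u_x=e^{\zeta},\qquad u_t=-\tfrac12Fu_x.$$
Together with $\zeta_x=-a/F$, this proves (5).

**Step 3: properties (a) and (b).** For any $L$, (9) gives
$$\bar a\,\xi(T,\log\mu+L)\ge\mu\int_L^\infty\ell(T,z)\,dz.$$
For large $\mu$ the right side exceeds $\bar ax_0$, and then $u_x(0,x_0)\ge\mu e^L$. This proves (a).

For (b), the estimates of Step 1 are uniform in $n$, and $\Phi_n\to\Phi$ locally uniformly. The same compactness argument gives a limit $(\xi,f)$, to which Step 2 applies. Let $(t_n,x_n)\to(t,x)$ with $t<T$. If $0<x<\mu$, the inverses $\zeta_n(T-t_n,x_n)$ converge to $\zeta(T-t,x)$. Otherwise, whenever they are defined, they leave every compact set, and the upper bound in (9) applies. In both cases $F_n(t_n,x_n)\to F(t,x)$. ∎

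The candidate optimal wealth solves
$$dX(t)=F(t,X(t))\big[dt+\eta(X(t))'dW(t)\big],\qquad X(0)=x_0\in(0,\mu).\tag{10}$$
In the next lemma, $\eta$ may be any bounded Borel function with $\theta'\eta=1$, and $a=\|\eta\|^{-2}$.

**Lemma 3.** *Let $F$ have property 1 of Definition 2. Then (10) has a weak solution. Every solution stays in $[0,\mu]$ and is absorbed at the endpoints. Its law is determined by $F$, $a$ and $x_0$.*

*Suppose that $X_n$ solves (10) with data $(F_n,\eta_n,\mu_n)$, where $a_n\rightharpoonup a$, the $\mu_n$ are bounded, and $F_n\to F$ boundedly and locally uniformly. Then $X_n\to X$ in law on $C[0,T]$.*

*Proof.* The coefficients vanish outside $(0,\mu)$, so a solution cannot leave $[0,\mu]$. Under $\mathbf Q$ it is a bounded martingale, and is therefore absorbed at the endpoints.

The process $X$ has drift $F$ and diffusion coefficient $F^2/a$. One-dimensional martingale problems with bounded measurable coefficients and diffusion coefficient bounded away from zero are well posed [20, Exercise 7.3.3 and Theorem 6.4.3]. Localization determines the law until $X$ leaves $\mathfrak S$, and absorption determines it afterwards.

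Next let $X_n$ have drift $F_n$ and diffusion coefficient $F_n^2/a_n$. The sequence is tight. Put $\Psi_n(x)=\int_0^x\Phi_n$. The processes
$$X_n-\int_0^\cdot F_n\,dt,\qquad \Psi_n(X_n)-\int_0^\cdot\big(F_n\Phi_n(X_n)+\tfrac12F_n^2\big)dt$$
are uniformly bounded martingales. These expressions involve only continuous functions that converge locally uniformly. The corresponding processes are therefore martingales for any limit $X$.

Comparison with the Itô–Tanaka formula for $\Psi(X)$ gives $a(X)\,d\langle X\rangle=F^2dt$. Thus $X$ solves the martingale problem for $(F,a)$. This proves the convergence statement. It also proves existence: take $F_n=F$ and continuous $a_n\rightharpoonup a$, and apply Skorokhod's theorem [11, Theorem 5.4.22].

It remains to construct $W$. On an extension of the space, $dX=F\,dt+F\kappa^{-1}d\beta$ for a scalar Brownian motion $\beta$. Let $W^\circ$ be an independent $m$-dimensional Brownian motion, and let $e=\eta(X)/\|\eta(X)\|$. By Lévy's theorem,
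$$dW=e\,d\beta+(I-ee')\,dW^\circ$$
defines a Brownian motion, and (10) holds. ∎

**Theorem 1.** *Equation (4) has exactly one regular solution $(v_\mu,F_\mu)$. For $0<x_0<\mu$, every admissible pair satisfies*
$$\mathbf E(\mu-X(T))^2\ge v_\mu(0,x_0).$$
*Equality is attained, and it holds if and only if*
$$\pi(t)=\frac{F_\mu(t,X(t))}{a(X(t))}\,\bar\pi(X(t))\quad\text{a.e.}\tag{11}$$

*Proof.* Let $(v,F)$ be any regular solution. Take an admissible pair and put $p=\sigma'\pi$. Let $R$ be the exit time of $X$ from $(0,\mu)$, capped at $T$.

Itô's formula applies to $v(t,X(t))$ on compact subsets of $\mathfrak S$. To see this, mollify $v$, using a one-sided kernel in time. The first derivatives converge locally uniformly. By (5), the second $x$-derivatives converge locally boundedly to $-av_x/F$ whenever $x$ is a Lebesgue point of $a$. The remaining wealth levels form a null set $N$ that does not depend on $t$. The occupation time formula gives $\int1_N(X)\|p\|^2dt=0$, so we can pass to the limit.

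By (2) and (5), the drift of $v(t,X(t))$ is
$$\Lambda=|v_x|\Big[\frac a{2F}\|p-F\eta\|^2+(\hat\theta-\theta)'p\Big]\ge0 .$$
Exhaust $\mathfrak S$ by compact sets. Bounded and monotone convergence, together with absorption at zero, give
$$\mathbf E(\mu-X(T))^2=v(0,x_0)+\mathbf E\int_0^R\Lambda\,dt+\mathbf E\big[(\mu-X(T))^2;\,X(R)=\mu\big].\tag{12}$$
This proves the inequality.

If equality holds, then $p=F\eta$ before $R$, and $X(T)=\mu$ on $\{X(R)=\mu\}$. By Lemma 1, $X$ is constant after $R$. Hence (11) holds throughout.

Conversely, (11) turns (1) into (10). By Lemma 3 there is a solution, and every solution is admissible and makes the last two terms of (12) vanish.

The same argument works from any initial point in $\mathfrak S$. Thus $v$ is the value function, and $F=-2v_t/v_x$ is determined as well. Existence follows from Lemma 2. ∎

**Remark 1.** The proof also applies to the unconstrained one-stock problem
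$$dX=p\,[\kappa(X)\,dt+d\beta],\qquad p\in\mathbb R,\quad X\ge0,$$
with the same function $v_\mu$. This is the equivalent problem. The cones can still be removed, but the market price of risk that replaces them depends on wealth.

## 4 Optimal Portfolio

The feasible set of (3) need not be convex, so the usual separation argument does not supply a Lagrange multiplier. We show directly that varying $\mu$ reaches every target. Let $X_\mu$ solve (10) with $F=F_\mu$, and put $D(\mu)=\mathbf EX_\mu(T)$.

**Theorem 2.** *Under Assumption 1, $D$ is an increasing homeomorphism of $(x_0,\infty)$ onto itself, and*
$$D(\mu)=\mu-\tfrac12\partial_\mu v_\mu(0,x_0).$$
*Let $d>x_0$ and $\mu=D^{-1}(d)$. An efficient pair for $d$ exists, and an admissible pair is efficient for $d$ if and only if it satisfies (11). The efficient wealth is unique in law. The frontier is continuously differentiable, with*
$$V(d)=v_\mu(0,x_0)-(\mu-d)^2,\qquad V'(d)=2(\mu-d)>0.\tag{13}$$

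*Proof.* We have $D(\mu)>x_0$ because $F_\mu>0$ on $\mathfrak S$. We have $D(\mu)<\mu$ because $X_\mu\le\mu$ and $\mathbf E^{\mathbf Q}X_\mu(T)=x_0$. Lemma 2(b), the uniqueness in Theorem 1, and Lemma 3 show that $D$ is continuous.

Put $u_\mu=(\mu^2-v_\mu)/2$. Theorem 1 gives
$$u_\mu(0,x_0)=\max\mathbf E\big[\mu X(T)-\tfrac12X(T)^2\big],\tag{14}$$
where the maximum is over admissible pairs. Since $u_\mu$ is concave in $x$ and vanishes at $x=0$,
$$\mu D(\mu)\ge u_\mu(0,x_0)\ge x_0\,\partial_xu_\mu(0,x_0).$$
By Lemma 2(a), $D(\mu)\to\infty$ as $\mu\to\infty$. Also $D(\mu)\to x_0$ as $\mu\downarrow x_0$. Hence $D$ is onto.

If $\mathbf EX(T)=d$, then
$$\mathbf E(\mu-X(T))^2=\operatorname{Var}X(T)+(\mu-d)^2.$$
Whenever $D(\mu)=d$, Theorem 1 and Lemma 3 therefore give the characterization of efficient pairs and the first formula in (13).

Suppose $D(\mu_1)=D(\mu_2)$ with $\mu_1<\mu_2$. Then $X_{\mu_2}$ also follows the feedback for $\mu_1$, so it stays in $[0,\mu_1]$. Fix $b\in(\mu_1,\mu_2)$. Under $\mathbf Q$, the process $X_{\mu_2}$ is a time-changed Brownian motion. Its clock rate is bounded below while $t\le T/2$ and $X_{\mu_2}\in[x_0/2,b]$. It therefore reaches $b$ with positive probability, a contradiction. So $D$ is injective, and hence an increasing homeomorphism.

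Finally, (14) is convex in $\mu$ with the continuous subgradient $D(\mu)$. Likewise,
$$V(d)+d^2=\max_{\mu>x_0}\{2\mu d-2u_\mu(0,x_0)\}$$
is convex with the continuous subgradient $2D^{-1}(d)$. Both derivative formulas follow. ∎

**Corollary 1.** *The frontier depends on the market and the cones only through the almost-everywhere class of $a$. If $a_n\rightharpoonup a$, then $V_n(d)\to V(d)$ for every $d>x_0$.*

*Proof.* The first statement follows from (4) and (13). Lemmas 2(b) and 3 give convergence of the first two moments of the optimal wealth whenever $\mu_n\to\mu>x_0$. In particular, $D_n\to D$ pointwise. Monotonicity then gives $D_n^{-1}(d)\to D^{-1}(d)$, and we apply the convergence of moments along this sequence. ∎

**Remark 2.** Conversely, the frontiers for all initial wealths and horizons determine every $v_\mu$. They therefore determine $a=2v_tv_{xx}/v_x^2$ almost everywhere. A wealth-independent cone reproduces all these frontiers only if $a$ is almost everywhere constant.

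The construction in Lemma 3 may use randomness beyond the prices. The next result gives a condition under which it does not. The key is the identity $\theta'\eta=1$: all the vectors $\eta(x)$ lie in one affine hyperplane, however the cones vary.

**Lemma 4.** *Let $F=F_\mu$, and let $\eta$ be any bounded Borel function with $\theta'\eta=1$. Suppose that, for some nondecreasing function $G$,*
$$\|\eta(x)-\eta(\tilde x)\|^2\le|G(x)-G(\tilde x)|\qquad\text{for all }x,\tilde x\in[0,\mu].$$
*Then (10) has a pathwise unique strong solution.*

*Proof.* Let $X$ and $\tilde X$ be solutions with the same $W$. Work under $\mathbf Q$ and put $Y=X-\tilde X$. Fix $T_1<T$ and a compact interval $I\subset(0,\mu)$ with $x_0$ in its interior. Let $R$ be the first exit time of either process from $I$, capped at $T_1$.

By Lemma 2, $k(t)=\int_IF_x(t,x)^2dx$ is integrable on $[0,T_1]$. For $x,\tilde x\in I$, we have $|F(t,x)-F(t,\tilde x)|^2\le k(t)|x-\tilde x|$. Hence
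$$\int_0^R1_{\{Y>0\}}\frac{d\langle Y\rangle}Y\le C\int_0^{T_1}k\,dt+C\int_0^R1_{\{Y>0\}}\frac{G(X)-G(\tilde X)}Y\,dt.\tag{15}$$

For $\lambda\in[0,1]$, put $M_\lambda=\tilde X+\lambda Y$. The scalar product of its volatility vector with $\theta$ is a convex combination of $F(t,X)$ and $F(t,\tilde X)$. Thus $d\langle M_\lambda\rangle\ge c\,dt$ before $R$. The expected local times of this bounded martingale are at most $\mu$ at every level.

Extend $G$ by constants outside $[0,\mu]$, and let $G_n$ be its mollifications. The occupation time formula gives
$$\mathbf E^{\mathbf Q}\int_0^R1_{\{Y>0\}}\frac{G_n(X)-G_n(\tilde X)}Y\,dt\le\int_0^1\mathbf E^{\mathbf Q}\int_0^RG_n'(M_\lambda)\,dt\,d\lambda\le C\big(G(\mu)-G(0)\big).$$
Before $R$, neither process spends positive time at the countably many jumps of $G$. Fatou's lemma now shows that (15) is finite almost surely.

The left side of (15) equals $\int_0^\infty L_R^y(Y)\,dy/y$. Right-continuity of local time in $y$ forces $L_R^0(Y)=0$. By Tanaka's formula, $Y=0$ up to $R$. Exhausting $\mathfrak S$ and using absorption proves pathwise uniqueness. Lemma 3 and the Yamada–Watanabe theorem [11, Corollary 5.3.23] complete the proof. ∎

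**Theorem 3.** *In addition to Assumption 1, suppose that, for some nondecreasing function $G:[0,\infty)\to\mathbb R$,*
$$\|\bar\pi(x)-\bar\pi(\tilde x)\|^2\le|G(x)-G(\tilde x)|\qquad\text{for all }x,\tilde x\ge0.\tag{16}$$
*Then, for every $d>x_0$ and every given Brownian motion, there is exactly one efficient pair. It is price-based, and $V^S(d)=V(d)$.*

*Proof.* We have
$$\|\eta(x)-\eta(\tilde x)\|=\frac{\|\hat\theta(x)-\hat\theta(\tilde x)\|}{\kappa(x)\kappa(\tilde x)}.$$
So Lemma 4 applies with a multiple of $G$, and Theorem 2 gives the result. ∎

Condition (16) holds if the cone changes only at finitely many thresholds. It also holds if $\bar\pi$ has bounded variation or is Hölder continuous with exponent $1/2$.

## 5 Special Models

### 5.1 Short Selling above a Minimum Balance

Let $\mathcal C(x)=\mathbb R^m_+$ for $x<b$ and $\mathcal C(x)=\mathbb R^m$ for $x\ge b$. Suppose some stock has a positive excess return. Write $a_-\le a_+$ for the two values of $a$. Assumption 1 and (16) both hold.

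**Proposition 1.** *For every $d>x_0$ there is a unique efficient portfolio, and it is price-based. Let $\mu=D^{-1}(d)$ and suppose $b<\mu$. At each $t<T$, the expected gain $\pi'B$ of the feedback is continuous across $b$. Its instantaneous variance $\|\sigma'\pi\|^2$ just below $b$ is $a_+/a_-$ times its value just above $b$.*

*Proof.* Apply Theorem 3. By (2) and (11), $\pi'B=F_\mu$ and $\|\sigma'\pi\|^2=F_\mu^2/a$. The function $F_\mu$ is continuous. ∎

Thus, when the restriction binds, an investor who loses the right to sell short keeps the same expected gain and takes more risk. For the three-stock data of [15, Section 6], the feedback is
$$\frac{F_\mu}{0.4368}\,(2.72,\ 0,\ 1.28)'\ \text{ below }b,\qquad \frac{F_\mu}{0.4608}\,(3.52,\ -0.80,\ 1.60)'\ \text{ above }b.$$
The instantaneous variance rises by about $5.5\%$ on crossing the threshold downwards.

### 5.2 Sharpe Ratio with Affine Reciprocal

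Fix $\mu>x_0$ and suppose that
$$\kappa(x)=\frac1{\alpha+\beta x}\quad\text{on }[0,\mu],\qquad \alpha>0,\quad\alpha+\beta\mu>0.\tag{17}$$
Opportunities improve with wealth if $\beta<0$ and deteriorate if $\beta>0$. Let $j:\mathbb R\to(0,\infty)$ be the inverse of the decreasing function
$$y\longmapsto\int_y^\mu\frac{\alpha+\beta(\mu-r)^+}{r}\,dr .$$
Put $h=(\mu-j)^+$ and $q=-dj/ds$. For a standard normal variable $N$, write $P_\tau\psi(s)=\mathbf E\psi(s+\sqrt\tau N)$. Define
$$\mathcal X(\tau,s)=\frac{P_\tau(hq)(s)}{P_\tau q(s)}.$$

**Theorem 4.** *Under (17), $\mathcal X(\tau,\cdot)$ is an increasing bijection from $\mathbb R$ onto $(0,\mu)$ for each $\tau\in(0,T]$, and*
$$F_\mu(T-\tau,\mathcal X)=\kappa(\mathcal X)\,\mathcal X_s,\qquad v_\mu(T-\tau,\mathcal X)=\mu^2-P_\tau(h^2)-2\mathcal X\,P_\tau j.\tag{18}$$
*If $\mathcal X(T,s^*)=x_0$, then*
$$D(\mu)=P_T\big[h+\beta(x_0-h)\,q\log^+(\mu/j)\big](s^*).\tag{19}$$

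*Proof.* By definition, $j=(\alpha+\beta h)q$. The functions $h$, $\log j$ and $\log q$ are Lipschitz. The function $h$ is zero on $(-\infty,0]$ and then increases to $\mu$. The function $hq$ is bounded and Lipschitz.

Tilt the law of $\Gamma=\sqrt\tau N$ by $q(s+\Gamma)/P_\tau q(s)$, and denote the tilted expectation by $\mathbf E^*$. This density is at most $Ce^{C|\Gamma|}$, uniformly in $s$ and $\tau\le T$. We have
$$\mathcal X=\mathbf E^*h(s+\Gamma),\qquad \mathcal X_s=\tau^{-1}\operatorname{Cov}^*\big(h(s+\Gamma),\Gamma\big).$$
The covariance is positive and at most $C\,\mathbf E^*\Gamma^2\le C\tau$. By dominated convergence, $\mathcal X\to0$ as $s\to-\infty$ and $\mathcal X\to\mu$ as $s\to+\infty$. In both limits $\mathcal X_s\to0$, locally uniformly in $\tau>0$. Hence the function $F$ defined by (18) has property 1 of Definition 2. Also $\mathcal X\to h$ uniformly as $\tau\downarrow0$.

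Put $\mathcal Y=P_\tau j$ and $\mathcal W=P_\tau(h^2/2)$. Both solve the heat equation. Moreover,
$$\mathcal W_s=-\mathcal X\mathcal Y_s,\qquad -\mathcal Y_s=\kappa(\mathcal X)\mathcal Y.$$
The second identity follows by applying $P_\tau$ to $j=\alpha q+\beta hq$.

Define $u(T-\tau,\mathcal X)=\mathcal W+\mathcal X\mathcal Y$. Differentiation gives
$$u_x=\mathcal Y,\qquad u_{xx}=\frac{\mathcal Y_s}{\mathcal X_s}=-\frac{a\,u_x}F,$$
$$-u_t=\tfrac12(\mathcal W_{ss}+\mathcal X\mathcal Y_{ss})=-\tfrac12\mathcal X_s\mathcal Y_s=\tfrac12Fu_x.$$
So $v=\mu^2-2u$ satisfies (5).

For the boundary values, write $u=P_\tau(h^2/2)+(\alpha+\beta\mathcal X)P_\tau(hq)$. Uniformly in $\tau$, this tends to $0$ as $s\to-\infty$ and to $\mu^2/2$ as $s\to+\infty$. As $\tau\downarrow0$, it equals $\mu\mathcal X-\mathcal X^2/2+o(1)$, uniformly in $s$. Thus $(v,F)$ is a regular solution, and Theorem 1 proves (18).

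Finally, $u_\mu(0,x_0)=\min_s(\mathcal W+x_0\mathcal Y)(T,s)$, with minimizer $s^*$. Implicit differentiation gives
$$\partial_\mu j=q\,[\alpha/\mu+\beta\log^+(\mu/j)].$$
Take the left derivative in $\mu$. By Theorem 2 and the envelope theorem,
$$D(\mu)=P_T[h+(x_0-h)\,\partial_\mu j](s^*).$$
The term containing $\alpha/\mu$ vanishes because $P_T[(x_0-h)q](s^*)=0$. This proves (19). ∎

When $\beta=0$, we have $j(s)=\mu e^{-\kappa s}$. Then $j(s^*+\sqrt TN)=\gamma\phi$, where $\gamma>0$ and $\phi$ is lognormal with mean one. The equations for $x_0$ and $d$ become
$$\mathbf E[\phi(\mu-\gamma\phi)^+]=x_0,\qquad \mathbf E(\mu-\gamma\phi)^+=d,$$
which is the system in [4, 15].

## 6 Example

We show that the Hölder exponent $1/2$ covered by Theorem 3 cannot be lowered. Let $m=2$, $\sigma=I$, $B=(1,0)'$ and $0<\nu<1/2$. Define
$$g(x)=1+\sum_{n\ge0}2^{-n\nu}(1+\cos2^nx),\qquad \mathcal C(x)=\{\pi:\ \pi_2\ge g(x)\pi_1\}.$$
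The Weierstrass function $g$ is bounded and $\nu$-Hölder. We have
$$\bar\pi=\frac{(1,g)'}{1+g^2},\qquad a=\frac1{1+g^2},\qquad \eta=(1,g)'.$$
So Assumption 1 holds, and $\bar\pi$ is $\nu$-Hölder. Set
$$\mathcal G=\{(x,y):\ 0<|y|\le1,\ |g(x+y)-g(x)|\ge|y|^\nu/50\}.$$

**Lemma 5.** *There is a smooth function $\chi$ on $\mathbb R\times\{0<|y|\le1/4\}$ such that*
$$|\chi|\le Cy^2,\qquad\|\nabla\chi\|\le C|y|,\qquad\|\nabla^2\chi\|\le C,\qquad\chi_{xx}=1\ \text{ outside }\mathcal G.$$

*Proof.* Fix $0<|r|\le1/2$ and put $\Delta(x)=g(x+r)-g(x)$. Choose $n$ with $\omega=2^n|r|\in(1/2,1]$, and put $l=\pi2^{-n}$. In this proof $\pi$ is the number. Then
$$\Delta(x+l)-\Delta(x)=-4\sum_{k\ge0}2^{-k\nu}\sin(2^{k-1}r)\sin(2^{k-1}l)\cos\big(2^k(x+\tfrac{r+l}2)\big).$$
The terms with $k>n$ vanish. The term $k=n$ has amplitude at least $1.9\,\omega2^{-n\nu}$, attained at points spaced $l$ apart. The terms with $k<n$ contribute at most
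$$\pi\omega2^{-n\nu}\sum_{i\ge1}2^{-3i/2}\le1.72\,\omega2^{-n\nu}.$$
At those points, therefore, $|\Delta(x+l)-\Delta(x)|\ge0.09|r|^\nu$. Since $2l<13|r|$, every interval of length $13|r|$ contains a point where $|\Delta|\ge|r|^\nu/25$.

Choose such points $x_i$, $i\in\mathbb Z$, with consecutive gaps between $|r|$ and $27|r|$. By Hölder continuity, there is $\varepsilon\in(0,1/4)$, independent of $r$, such that
$$|x-x_i|\le\varepsilon|r|,\quad|y-r|\le\varepsilon|r|\quad\Longrightarrow\quad(x,y)\in\mathcal G.$$
Take the function equal to $\frac12(x-x_i)(x-x_{i+1})$ on each $[x_i,x_{i+1}]$, and mollify it at scale $\varepsilon|r|$. Call the result $k_r$. Its derivatives of orders $0,1,2$ are bounded by $Cr^2$, $C|r|$ and $C$. Its second derivative equals $1$ outside the $\varepsilon|r|$-neighbourhoods of the $x_i$.

Choose a smooth partition of unity $(\varphi_n)$ on $\{0<|y|\le1/4\}$ with bounded overlap. Let $\varphi_n$ be supported in $\{|y-r_n|\le\varepsilon|r_n|\}$, where the $|r_n|\le1/2$ form a geometric sequence on each half-line. Its derivatives of orders $1$ and $2$ can be taken to be at most $C|y|^{-1}$ and $Cy^{-2}$. Then $\chi(x,y)=\sum_n\varphi_n(y)k_{r_n}(x)$ has the required properties. ∎

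**Theorem 5.** *In this market, $V^S(d)=V(d)$ for all $d>x_0>0$. No price-based pair attains this value.*

*Proof.* **Step 1: the infima agree.** Fix $\mu$ with $D(\mu)>d$. Choose Lipschitz functions $g_n\ge g$ converging uniformly to $g$. By Lemma 4, equation (10) with $F_\mu$ and $\eta_n=(1,g_n)'$ has a strong solution $X_n$. Its portfolio $F_\mu\eta_n$ belongs to $\mathcal C(X_n)$, so the pair is admissible and price-based. By Lemma 3, $X_n\to X_\mu$ in law.

For large $n$ there is a deterministic $t_n<T$ with $\mathbf EX_n(t_n)=d$. Stop trading at $t_n$. Since $X_n$ is a nonnegative submartingale,
$$V^S(d)+d^2\le\mathbf EX_n(t_n)^2\le\mathbf EX_n(T)^2\longrightarrow V(D(\mu))+D(\mu)^2.$$
Letting $D(\mu)\downarrow d$ gives $V^S(d)=V(d)$.

**Step 2: the infimum is not attained.** By Theorem 2, a price-based minimizer would be a strong solution of (10). Under $\mathbf Q$ we could then write $X=H(\widetilde W)$ for a measurable nonanticipating map $H$. All expectations below are under $\mathbf Q$.

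Let $W^\circ$ be an independent Brownian motion. For $1/2\le\rho<1$, put
$$W^\rho=\rho\widetilde W+\sqrt{1-\rho^2}\,W^\circ,\qquad X^\rho=H(W^\rho),\qquad Y=X^\rho-X.$$
Each $W^\rho$ has the law of $\widetilde W$, and $W^\rho\to\widetilde W$ uniformly as $\rho\uparrow1$. Lusin's theorem therefore gives $\sup_t|Y(t)|\to0$ in probability.

Choose $0<\delta\le\min\{1/8,T/2\}$ with $[x_0-\delta,x_0+\delta]\subset(0,\mu)$. Let $R$ be the first time either process is at distance $\delta$ from $x_0$, capped at $\delta$. The coefficients are bounded, so $\mathbf ER\ge c$ uniformly in $\rho$. Before $R$, the function $F$ is bounded below along both paths. Hence $\mathbf E\langle X\rangle_R\ge c$.

Let $p$ and $p^\rho$ be the volatility vectors of $X$ and $X^\rho$. Then
$$\frac{d\langle Y\rangle}{dt}=\rho\|p-p^\rho\|^2+(1-\rho)\big(\|p\|^2+\|p^\rho\|^2\big).$$
This is positive before $R$, so $Y$ spends no time at zero. Since $p=F(t,X)(1,g(X))'$, it is also at least $c|g(X^\rho)-g(X)|^2$, uniformly in $\rho$. The Itô–Tanaka formula gives
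$$\mathbf E|Y(R)|^{2-2\nu}=(1-\nu)(1-2\nu)\,\mathbf E\int_0^R|Y|^{-2\nu}d\langle Y\rangle\ge c\,\mathbf E\int_0^R1_{\mathcal G}(X,Y)\,dt.\tag{20}$$

Extend $\chi$ by zero at $y=0$. Itô's formula applies to $\chi(X,Y)$. Indeed, cutting $\chi$ off smoothly near $y=0$ leaves its second derivatives uniformly bounded, and the time spent at $Y=0$ is null. Bounding the mixed term by Young's inequality yields
$$\mathbf E\chi(X(R),Y(R))\ge\tfrac14\mathbf E\langle X\rangle_R-C\,\mathbf E\int_0^R1_{\mathcal G}(X,Y)\,dt-C\,\mathbf E\langle Y\rangle_R .$$
We have $|\chi|\le Cy^2$, $\mathbf E\langle Y\rangle_R=\mathbf EY(R)^2$ and $|Y(R)|\le1/4$. With (20), these give
$$c\le\mathbf E\langle X\rangle_R\le C\,\mathbf E|Y(R)|^{2-2\nu}.$$
The constants do not depend on $\rho$, and the right side tends to zero as $\rho\uparrow1$. This is a contradiction. ∎

## 7 Conclusion

We have solved the mean-variance problem with bankruptcy prohibition for cones that depend measurably on discounted wealth, with constant coefficients and a best Sharpe ratio bounded away from zero. The projection of Li and Xu still gives the direction of the efficient portfolio. Its size is determined by the flux of a nonlinear filtration equation. The frontier depends only on the best Sharpe ratio at each wealth level, while attainment without randomization also depends on the regularity of the best direction.

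Our regularity argument uses the fact that $a$ does not depend on time. It therefore does not cover thresholds fixed in nominal terms under a nonzero interest rate. That case, Sharpe ratios that vanish on some wealth levels, and random coefficients remain open.

## References

[1] D. G. Aronson, Non-negative solutions of linear parabolic equations, *Ann. Scuola Norm. Sup. Pisa* 22 (1968), 607–694.

[2] M. T. Barlow, One dimensional stochastic differential equations with no strong solution, *J. London Math. Soc.* 26 (1982), 335–347.

[3] M. Benabdallah, S. Bouhadou and Y. Ouknine, On semimartingale local time inequalities and applications in SDE's, arXiv:1108.4003.

[4] T. R. Bielecki, H. Jin, S. R. Pliska and X. Y. Zhou, Continuous-time mean-variance portfolio selection with bankruptcy prohibition, *Math. Finance* 15 (2005), 213–244.

[5] C. Czichowsky and M. Schweizer, Cone-constrained continuous-time Markowitz problems, *Ann. Appl. Probab.* 23 (2013), 764–810.

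[6] E. R. Fernholz, T. Ichiba, I. Karatzas and V. Prokaj, Planar diffusions with rank-based characteristics and perturbed Tanaka equations, *Probab. Theory Related Fields* 156 (2013), 343–374.

[7] A. S. Fokas and Y. C. Yortsos, On the exactly solvable equation $S_t=[(\beta S+\gamma)^{-2}S_x]_x+\alpha(\beta S+\gamma)^{-2}S_x$ occurring in two-phase flow in porous media, *SIAM J. Appl. Math.* 42 (1982), 318–332.

[8] Y. Hu and X. Y. Zhou, Constrained stochastic LQ control with random coefficients, and application to portfolio selection, *SIAM J. Control Optim.* 44 (2005), 444–466.

[9] S. Ji, Dual method for continuous-time Markowitz's problems with nonlinear wealth equations, arXiv:0806.4834.

[10] B. Jourdain and J. Reygner, Propagation of chaos for rank-based interacting diffusions and long time behaviour of a scalar quasilinear parabolic equation, *Stoch. Partial Differ. Equ. Anal. Comput.* 1 (2013), 455–506.

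[11] I. Karatzas and S. E. Shreve, *Brownian Motion and Stochastic Calculus*, 2nd ed., Springer, 1991.

[12] C. Labbé and A. J. Heunis, Convex duality in constrained mean-variance portfolio optimization, *Adv. Appl. Probab.* 39 (2007), 77–104.

[13] O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, *Linear and Quasi-linear Equations of Parabolic Type*, American Mathematical Society, 1968.

[14] J.-F. Le Gall, Applications du temps local aux équations différentielles stochastiques unidimensionnelles, *Séminaire de Probabilités XVII*, Lecture Notes in Math. 986 (1983), 15–31.

[15] X. Li and Z. Q. Xu, Continuous-time mean-variance portfolio selection with constraints on wealth and portfolio, arXiv:1507.06850.

[16] X. Li, X. Y. Zhou and A. E. B. Lim, Dynamic mean-variance portfolio selection with no-shorting constraints, *SIAM J. Control Optim.* 40 (2002), 1540–1555.

[17] H. Markowitz, Portfolio selection, *J. Finance* 7 (1952), 77–91.

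[18] V. Prokaj, The solution of the perturbed Tanaka-equation is pathwise unique, *Ann. Probab.* 41 (2013), 2376–2400.

[19] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed., Springer, 1999.

[20] D. W. Stroock and S. R. S. Varadhan, *Multidimensional Diffusion Processes*, Springer, 1979.

[21] B. Tsirelson, Triple points: from non-Brownian filtrations to harmonic measures, *Geom. Funct. Anal.* 7 (1997), 1096–1142.

[22] T. Zariphopoulou, Consumption-investment models with constraints, *SIAM J. Control Optim.* 32 (1994), 59–85.
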